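# How often is the condition number paid along a Pareto front?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many gradient evaluations are needed to find an $\epsilon$-stationary point of every weighted sum of $m$ smooth strongly convex objectives. Let $L$ be the smoothness constant, $\kappa$ the condition number, $D$ a bound on the norms of the individual minimizers, and $K=LD/\epsilon$. For deterministic methods the answer is $\Theta(K^{m-1})$ when $m\ge3$, with no dependence on $\kappa$. When $m=2$ it is $\Theta(K\log\min\{\kappa,K\})$. The upper bounds come from predictor–corrector procedures that visit the weights from coarse to fine, and they remain valid without strong convexity.

## 1 Introduction

We study the multi-objective problem
$$\min_{x\in\mathbb R^n} f(x)=(f_1(x),\dots,f_m(x)),$$
where each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and has a minimizer of norm at most $D$. We write $\kappa=L/\mu$ and allow $\mu=0$, $\kappa=\infty$. When $\mu>0$, the Pareto optimal points are the minimizers of the scalarized objectives
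$$F_\lambda=\sum_{i=1}^m\lambda_if_i,\qquad \lambda\in\Sigma=\Big\{\lambda\ge0:\sum_i\lambda_i=1\Big\}.$$

The cost of reaching one such point is studied in [5, 14]. Bergou, Diouane and Kungurtsev [1] argue that the more meaningful task is to reach all of them. They take a grid of weights with spacing $d$ and ask for $\|\nabla F_\lambda(x)\|\le\epsilon$ at each weight. Their Newton path-following bound consists of one full solve and $\mathcal O(\log\log(1/\epsilon))$ steps per weight, so conditioning appears to be paid for only once. It returns, however, through the requirement that $d$ be at most a problem-dependent multiple of $1/\kappa$.

Conditioning also enters other work on solution paths. Liu and Grigas [9] use the same gradient criterion for one-parameter families. With Lipschitz Hessians they need $\mathcal O(1/\epsilon)$ Hessian evaluations, the constant being proportional to a condition number, and they improve the power of $\epsilon$ under further smoothness. The works [6, 10] count the grid points needed for accuracy in function value. Fliege [4] amortizes interior-point work over a front, and Dong, Grigas and Gupta [2] share gradients between parameters when the path is well approximated in a given basis. For our class, the usual analysis of a warm-started accelerated method charges order $\sqrt\kappa$ gradients at every weight.

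This note asks how much of that dependence is necessary. An *$\epsilon$-front* is a map $\hat x:\Sigma\to\mathbb R^n$ such that
$$\|\nabla F_\lambda(\hat x(\lambda))\|\le\epsilon\qquad\text{for all }\lambda\in\Sigma .$$
An oracle call returns the values and gradients of all objectives at one point. Let $\mathcal C_m$ be the least number of calls with which, in every dimension, a deterministic method knowing $\mu,L,D$ can always produce an $\epsilon$-front. Put $K=LD/\epsilon$. For $2\le\kappa\le\infty$ and $K\ge K_0(m)$ we prove
$$\mathcal C_2=\Theta\big(K\log\min\{\kappa,K\}\big),\qquad \mathcal C_m=\Theta\big(K^{m-1}\big)\quad(m\ge3).\tag{1}$$
Throughout, implied constants depend only on $m$.

Thus, with three or more objectives, a merely convex problem costs no more in order than one with $\kappa=2$. With two objectives, conditioning costs exactly a logarithm. On the grid of [1], with $d=1/N$ and $2\le N\le K$, we need $\mathcal O(K\log N)$ calls for $m=2$ and $\mathcal O(KN^{m-2})$ calls for $m\ge3$. Solving each weight separately by the optimal method of [8] gives $\mathcal O(KN^{m-1})$. We know of no earlier upper bounds of these orders, and no earlier lower bound exhibiting the logarithm.

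Section 2 presents the procedures and Section 3 bounds their cost. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Coarse-to-fine continuation for the entire Pareto front

Replacing $f(x)$ by $(L/\epsilon^2)f(\epsilon x/L)$, we assume from now on that $L=\epsilon=1$, $D=K$ and $\mu=1/\kappa$. For the upper bounds it suffices to reach gradient norm $\mathcal O(1)$, since dividing $\epsilon$ by a constant only multiplies $K$ by that constant.

At a new weight we predict both a point $z$ and a residual $w$. Given a scalarized objective $F$ and $\tau>0$, the corrector $\mathrm{Corr}(F,z,w,\tau)$ returns a point $x$ with
$$\big\langle x-z+\tau(\nabla F(x)-w),\ \nabla F(x)-w\big\rangle\le0.\tag{2}$$
This is an inexact proximal step with a relative error test of the type introduced in [16]. One such step does not certify a small gradient. We choose the predictions so that the inequalities (2) add up to a bound on the residuals.

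**Two objectives.** Write $F_s=(1-s)f_1+sf_2$ and $g=f_2-f_1$. A visited weight $s$ carries a point $x_s$ and a residual $r_s=\nabla F_s(x_s)$. For an interval $I=[a,b]$ with visited endpoints and length $\ell$, put
$$\Delta_I=\langle r_b-r_a,x_b-x_a\rangle-\ell\,\big(g(x_b)-g(x_a)\big),$$
$$\Pi_I=\frac{\Delta_I}{\ell}+K^2\ell\,\big(\beta(r_a)+\beta(r_b)\big),\qquad \beta(r)=(1-\|r\|^2)^{-2}.$$
The function $\beta$ is a convex barrier for the open unit ball.

> **Algorithm 1: bisection for two objectives.**
>
> **Initialization.** Set $x_0=\mathrm{Corr}(f_1,0,0,2K)$ and $x_1=\mathrm{Corr}(f_2,0,0,2K)$. Process $[0,1]$.
>
> **To process $I=[a,b]$.** If $\Delta_I\le\frac12$, set $\hat x=x_a$ on $I$. Otherwise let $s$ be the midpoint of $I$, perform Steps 1 and 2, and process $[a,s]$ and $[s,b]$.
>
> **Step 1 (predictor).** Let $\bar x,\bar r$ be the linear interpolants at $s$ of $x_a,x_b$ and of $r_a,r_b$. Set $t=K^2(s-a)(b-s)$ and $z=\bar x-t\nabla\beta(\bar r)$.
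>
> **Step 2 (corrector).** Set $x_s=\mathrm{Corr}\big(F_s,z,\bar r,48\,\Pi_I^2/K^2\big)$.

**Three or more objectives.** We will cover the required weights by two-dimensional pieces. An *admissible rectangle* is a family
$$\lambda^{(i,j)}=\lambda^{(0,0)}+ia+jb\in\Sigma,\qquad 0\le i<N_1,\quad 0\le j<N_2,$$
such that $(N_1-1)|a_l|\le\lambda_l$ and $(N_2-1)|b_l|\le\lambda_l$ for every member $\lambda$ and every $l$. Let $P=N_1N_2$. We place the node $v=(i,j)$ at $(i/N_1,j/N_2)$, use the maximum norm for distances between nodes, and write $F_v=F_{\lambda^v}$.

For a set $\mathcal B$ of $p\ge1$ nodes, define a positive definite matrix $M$ by
$$y^\top My=\frac{N_1}{N_2}\sum(y_{i+1,j}-y_{ij})^2+\frac{N_2}{N_1}\sum(y_{i,j+1}-y_{ij})^2+\sum k_{ij}y_{ij}^2,\tag{3}$$
where
$$k_{ij}=\frac1p\mathbf 1_{(i,j)\in\mathcal B}+\frac2{N_2}\mathbf 1_{i\in\{0,N_1-1\}}+\frac2{N_1}\mathbf 1_{j\in\{0,N_2-1\}}.$$
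The predictor uses the Cholesky factor of $M^{-1}$ in farthest-first order, a factorization familiar from numerical homogenization [15].

> **Algorithm 2: sweeps over an admissible rectangle.**
>
> Start with $\mathcal B$ equal to the set of all nodes. Repeat the following sweep until $\mathcal B$ is empty.
>
> **Step 1 (ordering).** Number $\mathcal B$ as $1,\dots,p$, each time choosing a node farthest from those already numbered. Number the other nodes afterwards. Factor $M^{-1}=AA^\top$ with $A$ lower triangular and $A_{vv}>0$. Set $H_{uv}=\sum_{i\le p}A_{iu}A_{iv}$ and $\alpha=K^2/p$.
>
> **Step 2 (predictor and corrector).** For $v=1,\dots,p$, set
> $$z=\sum_{u<v}\big(A_{vu}\xi_u-2\alpha A_{vv}H_{uv}\rho_u\big),\qquad w=\sum_{u<v}A_{vu}\rho_u .$$
> Compute $x_v=\mathrm{Corr}(F_v,z,w,\alpha H_{vv})$ and $r_v=\nabla F_v(x_v)$. Define $\xi_v,\rho_v$ by $x_v=\sum_{u\le v}A_{vu}\xi_u$ and $r_v=\sum_{u\le v}A_{vu}\rho_u$.
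>
> **Step 3 (acceptance).** Accept $x_v$ and remove $v$ from $\mathcal B$ whenever $\|r_v\|\le3$ and $F_v(x_v)-F_v(0)\le9K^2$.

## 3 Bounding the complexity of Algorithms 1 and 2

We record the hypothesis in normalized form. It is in force throughout this section.

**Assumption 3.1.** Each $f_i$ is $(1/\kappa)$-strongly convex, has a $1$-Lipschitz gradient, and has a minimizer of norm at most $K$. Here $2\le\kappa\le\infty$ and $K\ge2$.

Adding constants to the objectives does not affect the algorithms, so in the analysis we take $\min f_i=0$. Then $f_i(0)\le K^2/2$ and $\|\nabla f_i\|^2\le2f_i$.

We use two published bounds for a convex function $\Phi$ with an $L'$-Lipschitz gradient. Started at distance $R$ from a minimizer, $j$ steps of Nesterov's method leave a gap in value of at most $4L'R^2/j^2$ [12, Section 2.2]. Started with gap $G$, $j$ steps of OGM-G give $\|\nabla\Phi\|^2\le4L'G/j^2$ [8, Theorem 6.1]. As observed in [13], running one after the other gives
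$$\|\nabla\Phi(x)\|\le4L'R/j^2.\tag{4}$$

Let $\phi(u)=\sqrt\kappa\log(1+u/\sqrt\kappa)$, with $\phi(u)=u$ if $\kappa=\infty$. This function is increasing and concave, and $0\le\phi(u)\le u$.

**Lemma 3.1.** The corrector can be implemented with $\mathcal O(1+\phi(\sqrt\tau))$ calls. Its output satisfies $\|x-z\|\le2\|y-z\|$ for every $y$ with $\nabla F(y)=w$.

**Proof.** Increasing $\tau$ strengthens (2), so assume $\tau\ge1$. Put $\sigma=1/(2\tau)$ and
$$\Phi(x)=F(x)-\langle w,x\rangle+\tfrac\sigma2\|x-z\|^2 .$$
Expanding the square shows that (2) is equivalent to $\|\nabla\Phi(x)\|\le\sigma\|x-z\|$. Let $x^*$ minimize $\Phi$ and let $R=\|x^*-z\|$. It suffices to reach $\|\nabla\Phi(x)\|\le\sigma R/2$, since then $\|x-x^*\|\le R/2$ and so $R/2\le\|x-z\|\le3R/2$.

By (4), with $L'=2$ and starting point $z$, this takes $\mathcal O(\sqrt\tau)$ calls. That proves the bound for $\tau\le\kappa$. If $\tau>\kappa$, repeat (4) with $j=\lceil4\sqrt\kappa\rceil$. Each repetition halves the distance to $x^*$, and after $i$ repetitions $\|\nabla\Phi\|\le2^{-i}R/\kappa$. Hence $\lceil\log_2(4\tau/\kappa)\rceil$ repetitions suffice.

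Finally, $y$ minimizes $F-\langle w,\cdot\rangle$, so $\Phi(x^*)\le\Phi(y)$ implies $R\le\|y-z\|$. ∎

For two objectives, direct expansion gives
$$\Delta_I=\big[F_a(x_b)-F_a(x_a)-\langle r_a,x_b-x_a\rangle\big]+\big[F_b(x_a)-F_b(x_b)-\langle r_b,x_a-x_b\rangle\big].$$
The standard inequalities for smooth convex functions [12, Theorem 2.1.5] therefore yield
$$\tfrac12\|\nabla F_b(x_a)-r_b\|^2\le\Delta_I\le\|x_b-x_a\|^2.\tag{5}$$
The next lemma shows that refinement does not increase the total potential.

**Lemma 3.2.** Suppose $\|r_a\|,\|r_b\|<1$, and apply Steps 1 and 2 of Algorithm 1 at any $s\in(a,b)$. Then $\|r_s\|<1$ and $\Pi_{[a,s]}+\Pi_{[s,b]}\le\Pi_{[a,b]}$.

**Proof.** Put $I=[a,b]$, $\ell_1=s-a$, $\ell_2=b-s$, $\xi=x_s-\bar x$, $\delta=r_s-\bar r$ and $\theta=1-\|\bar r\|^2$. In the following sum the terms in $g$ telescope and the cross terms cancel:
$$\frac{\Delta_{[a,s]}}{\ell_1}+\frac{\Delta_{[s,b]}}{\ell_2}=\frac{\Delta_I}{\ell}+\frac{\ell}{\ell_1\ell_2}\langle\xi,\delta\rangle.\tag{6}$$
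The left side is nonnegative, so $-\langle\xi,\delta\rangle\le\Delta_I/4$. Condition (2) reads
$$\langle\xi,\delta\rangle+t\langle\nabla\beta(\bar r),\delta\rangle+\tau\|\delta\|^2\le0.\tag{7}$$
Since $\beta(r_a)+\beta(r_b)\ge\beta(\bar r)=\theta^{-2}$ and $K^2\ell^2\ge4t$, we have
$$\tau=48\,\Pi_I^2/K^2\ge96\,\Delta_I\theta^{-2}+192\,t\theta^{-4}.\tag{8}$$

As $\|\nabla\beta(\bar r)\|\le4\theta^{-3}$, inequality (7) gives $\tau\|\delta\|^2\le\Delta_I/4+4t\theta^{-3}\|\delta\|$. If $\|\delta\|>\theta/5$, this implies $\tau\le7\Delta_I\theta^{-2}+20t\theta^{-4}$, contradicting (8). Thus $\|\delta\|\le\theta/5$, and $1-\|r\|^2\ge\theta/2$ on the segment from $\bar r$ to $r_s$. In particular $\|r_s\|<1$.

We have $\|\nabla^2\beta(r)\|\le24(1-\|r\|^2)^{-4}$, so
$$\beta(r_s)-\beta(\bar r)\le\langle\nabla\beta(\bar r),\delta\rangle+192\,\theta^{-4}\|\delta\|^2 .$$
By (6) and the convexity of $\beta$,
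$$\Pi_{[a,s]}+\Pi_{[s,b]}-\Pi_I\le\frac{\ell}{\ell_1\ell_2}\Big(\langle\xi,\delta\rangle+t\big(\beta(r_s)-\beta(\bar r)\big)\Big).$$
The right side is nonpositive by (7) and (8). ∎

We turn to the progress and the cost of one sweep of Algorithm 2.

**Lemma 3.3.** Each sweep removes at least half of $\mathcal B$.

**Proof.** Dividing (2) by $A_{vv}^2$ gives
$$\Big\langle\xi_v+2\alpha\sum_{u<v}H_{uv}\rho_u+\alpha H_{vv}\rho_v,\ \rho_v\Big\rangle\le0\qquad(v\le p).$$
Sum over $v$ and use $\sum_{u,v\le p}H_{uv}\langle\rho_u,\rho_v\rangle=\sum_{v\le p}\|r_v\|^2$. This yields
$$\sum_{v\le p}\langle\xi_v,\rho_v\rangle+\alpha\sum_{v\le p}\|r_v\|^2\le0.\tag{9}$$

For the analysis only, set $\xi_v=0$ for $v>p$, and extend the other families by $x=A\xi$, $r_v=\nabla F_v(x_v)$ and $\rho=A^{-1}r$. As $A$ is lower triangular, the first $p$ entries are unchanged. Since $A^\top MA=I$, the first sum in (9) equals $\sum_{u,v}M_{uv}\langle x_u,r_v\rangle$.

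Convexity gives
$$\langle x_u-x_v,r_u-r_v\rangle\ge\langle\lambda^u-\lambda^v,f(x_u)-f(x_v)\rangle,\qquad\langle x_v,r_v\rangle\ge F_v(x_v)-F_v(0).$$
Add these inequalities with the coefficients of (3), and regard $\lambda_l$ as a vector indexed by the nodes. We obtain
$$\sum_{u,v}M_{uv}\langle x_u,r_v\rangle\ge\sum_v\sum_{l=1}^m(M\lambda_l)_v\,f_l(x_v)-\sum_vk_vF_v(0).$$

The vector $\lambda_l$ is affine in $(i,j)$. The first sum in (3) therefore contributes to $(M\lambda_l)_v$ only when $N_1\ge2$ and $i\in\{0,N_1-1\}$. There its absolute value is $N_1|a_l|/N_2\le2\lambda^v_l/N_2$, by admissibility. The second sum is symmetric. The boundary terms of $k_v$ absorb both, so $(M\lambda_l)_v\ge\mathbf 1_{v\in\mathcal B}\,\lambda_l^v/p$.

Using $f_l\ge0$, $\sum_vk_v\le9$ and $F_v(0)\le K^2/2$, we deduce from (9) that
$$\frac1p\sum_{v\in\mathcal B}\Big(\|r_v\|^2+\frac{F_v(x_v)}{K^2}\Big)\le\frac92 .$$
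At least half of these nonnegative summands are at most $9$, and the corresponding nodes are accepted. ∎

**Lemma 3.4.** Algorithm 2 makes $\mathcal O(P+K\sqrt P)$ calls.

**Proof.** We first show that nodes $u=(i,j)$ and $u'=(i',j')$ at distance $\delta$ satisfy
$$(e_u-e_{u'})^\top M^{-1}(e_u-e_{u'})=\max_{y^\top My=1}(y_u-y_{u'})^2\le6(1+\delta\sqrt P).\tag{10}$$
By symmetry assume $N_1\le N_2$, and let $y^\top My=1$. When the first index is fixed and the second changes by $h$, Cauchy–Schwarz bounds the squared change of $y$ by $|h|N_1/N_2$. Among $\lceil N_2/N_1\rceil$ consecutive values of the second index that include $j$, one value $j''$ has $\sum_l(y_{l+1,j''}-y_{l,j''})^2\le1$. Along the route
$$(i,j)\to(i,j'')\to(i',j'')\to(i',j'),$$
the three squared changes are at most $1$, $\delta N_1$ and $1+\delta N_1$. This proves (10).

Some node of $\mathcal B$ has $y_v^2\le1$. Hence (10) also gives $(M^{-1})_{uu}=\mathcal O(\sqrt P)$ for every $u$, and so $H_{11}=\mathcal O(p\sqrt P)$.

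Let $1\le s<p$. If a node of $\mathcal B$ is at distance $\delta$ from the first $s$ nodes, then the first $s+1$ nodes are $\delta$-separated. This forces $\delta\le2/\sqrt s$. For $u\le p$, let $u'\le s$ be a node nearest to $u$. Since $A_{u'v}=0$ for $v>s$, (10) gives
$$\sum_{v>s}A_{uv}^2\le\|A^\top(e_u-e_{u'})\|^2\le18\sqrt{P/s}.$$
Summing over $u\le p$ and applying Cauchy–Schwarz,
$$\sum_{s<v\le\min\{2s,p\}}\sqrt{H_{vv}}\le\sqrt{18p}\,(Ps)^{1/4}.$$
Taking $s=1,2,4,\dots$ shows that $\sum_{v\le p}\sqrt{H_{vv}}=\mathcal O(\sqrt p\,(Pp)^{1/4})$.

By Lemma 3.1, the sweep costs $\mathcal O(p+K(Pp)^{1/4})$ calls. By Lemma 3.3, $p$ starts at $P$ and is at least halved in each sweep. Summing the geometric series completes the proof. ∎

We can now state the upper bounds. Let $\Lambda_N=\{\lambda\in\Sigma:N\lambda\in\mathbb Z^m\}$, with $N\ge2$.

**Theorem 3.1.** Under Assumption 3.1, the following numbers of calls suffice.

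| | $\epsilon$-stationary points for all of $\Lambda_N$ | an $\epsilon$-front |
|---|---|---|
| $m=2$ | $\mathcal O(N+K\log N)$ | $\mathcal O(K\log\min\{\kappa,K\})$ |
| $m\ge3$ | $\mathcal O(N^{m-1}+KN^{m-2})$ | $\mathcal O(K^{m-1})$ |

**Proof.** *Two objectives.* The initialization costs $\mathcal O(\sqrt K)$ calls. Let $y$ minimize $f_1$, with $\|y\|\le K$. Then (2) and $\langle r_0,x_0-y\rangle\ge0$ give $2K\|r_0\|^2\le K\|r_0\|$. Thus $\|r_0\|\le\frac12$, and Lemma 3.1 gives $\|x_0\|\le2K$. The same bounds hold at $s=1$, so (5) yields $\Pi_{[0,1]}\le20K^2$.

By Lemma 3.2, all residuals have norm less than $1$, and the potentials of the intervals at any one depth sum to at most $20K^2$. Splitting $I$ costs $\mathcal O(1+\phi(\Pi_I/K))$ calls.

For the grid, ignore the stopping test and split each interval at a grid point nearest its midpoint, until every grid point is visited. There are $N-1$ splits and $\lceil\log_2N\rceil$ depths, so the cost is $\mathcal O(N+K\log N)$.

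For the front, run Algorithm 1 as stated. If $\Delta_I\le\frac12$, then (5) gives $\|\nabla F_b(x_a)\|\le2$. As $\nabla F_s(x_a)$ is affine in $s$, its norm is at most $2$ throughout $I$.

Let $n_j$ be the number of intervals of length $2^{-j}$ that are split. Each has $\Pi_I>2^{j-1}$, so
$$n_j\le\min\{2^j,\,40K^22^{-j}\}\le8K/u_j,\qquad u_j=2^{|j-\log_2(8K)|}.$$
In particular, only $\mathcal O(\log K)$ depths occur. By the concavity of $\phi$, depth $j$ costs
$$\mathcal O\big(n_j+n_j\,\phi(20K/n_j)\big)=\mathcal O\Big(K\,\frac{1+\phi(u_j)}{u_j}\Big)=\mathcal O(K).$$
There are $\mathcal O(\log\kappa)$ depths with $u_j\le\sqrt\kappa$. Over the remaining depths, $(1+\phi(u_j))/u_j$ sums to $\mathcal O(1)$. This proves the first row.

*Three or more objectives.* Let $\eta=1/(8m)$. Call an arithmetic progression $T\subset[0,1]$ a *block* if $\max T-\min T\le\eta\min T$. Suppose that $S$ is a union of blocks $T_k$ with
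$$\sum_k|T_k|^{1/2}=\mathcal O(\sqrt N),\quad\text{and hence}\quad\sum_k|T_k|=\mathcal O(N).\tag{11}$$
Let $\Lambda(S)$ consist of the weights that have one coordinate at least $4\eta$ and all other coordinates in $S$.

Consider the weights whose distinguished coordinate is $\lambda_m$; the other cases are symmetric. Fix $\lambda_3,\dots,\lambda_{m-1}$ in $S$, and let $(\lambda_1,\lambda_2)$ range over $T_k\times T_{k'}$. If $\lambda_m\ge4\eta$ somewhere on this rectangle, then $\lambda_m\ge2\eta$ throughout it, and the rectangle is admissible. By Lemma 3.4, treating all of $\Lambda(S)$ costs
$$\mathcal O\Big(|S|^{m-3}\sum_{k,k'}\big(|T_k||T_{k'}|+K\sqrt{|T_k||T_{k'}|}\big)\Big)=\mathcal O(N^{m-1}+KN^{m-2}).$$

Put $t_k=(1+\eta)^{-k}$ for $k\ge0$. For the grid, take $S=\{0,1/N,\dots,1\}$. The blocks are $\{0\}$ and the nonempty sets $S\cap[t_{k+1},t_k]$, which have at most $2Nt_k$ elements. So (11) holds, and $\Lambda_N\subset\Lambda(S)$.

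For the front, take $N=2m^2\lceil K\rceil$. Whenever $t_k\ge N^{-2}$, let $T_k$ consist of $\lceil N\sqrt{t_k}\rceil+1$ equally spaced points from $t_{k+1}$ to $t_k$. Again (11) holds, and each $s\in[0,1]$ has some $t\in S$ with $|s-t|\le\sqrt t/N$.

Given $\lambda'\in\Sigma$, round all coordinates except a largest one in this way. The largest then changes by at most $m/N\le4\eta$. We obtain $\lambda\in\Lambda(S)$ with $|\lambda'_l-\lambda_l|=\mathcal O(\sqrt{\lambda_l}/K)$ for all $l$. The point $x$ accepted for $\lambda$ satisfies $\lambda_l\|\nabla f_l(x)\|^2\le2F_\lambda(x)\le19K^2$. Therefore
$$\|\nabla F_{\lambda'}(x)\|\le3+\sum_l|\lambda_l'-\lambda_l|\,\|\nabla f_l(x)\|=\mathcal O(1),$$
and we set $\hat x(\lambda')=x$. ∎

**Remark 3.1.** The theorem counts oracle calls only. Algorithm 2 also factors matrices indexed by the weights, and we have not tried to minimize that work.

## 4 Matching lower bounds

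A standard hidden-bump argument gives the power of $K$.

**Lemma 4.1.** For $m\ge2$, $\kappa\ge2$ and $K\ge K_0(m)$, we have $\mathcal C_m=\Omega(K^{m-1})$.

**Proof.** On $\mathbb R^m$ take $f_i(x)=\frac38\|x-Ke_i\|^2$, so that $\nabla F_\lambda(x)=\frac34(x-K\lambda)$. Fix a smooth compactly supported function $b$ with $\|\nabla^2b\|\le\frac14$ everywhere and $\|\nabla b(0)\|=3$. There are $\Omega(K^{m-1})$ weights $\lambda$ for which the supports of $b(\cdot-K\lambda)$ are disjoint and avoid the points $Ke_i$. Adding one such translate to every objective preserves Assumption 3.1.

If a method run on the quadratic instance misses one support, it returns the same $x=\hat x(\lambda)$ with and without that translate. Correctness on both instances gives $\|x-K\lambda\|\le\frac43$ and $\|\nabla b(x-K\lambda)\|\le2$. But the first inequality implies $\|\nabla b(x-K\lambda)\|\ge3-\frac13$, a contradiction. ∎

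To obtain the logarithm for $m=2$ we build a resisting oracle in the sense of [11]. As in [3], the function is defined by an optimization problem over a simplex. The additional ingredient is a reserve of curvature along the front, a little of which is spent on each answer.

Fix an integer $T\ge1$ and a unit vector $e\in\mathbb R^{2T+1}$. Put
$$R=K/2,\qquad\eta=\frac1{8T},\qquad B=\max\{1,\lceil R\sqrt\mu\rceil\},\qquad a_s=2Rs\,e .$$
The oracle maintains a measurable set $U\subset[0,1]$ and a list of *atoms* $w_v=Rs_ve+y_v$, with $s_v\in[0,1]$ and $y_v\perp e$. For a probability vector $p$ on the atoms, write $w(p)=\sum p_vw_v$ and $s(p)=\sum p_vs_v$. The current function is
$$h(x)=\max_pJ(p,x),\qquad J(p,x)=\langle w(p),x\rangle-\tfrac12\|w(p)\|^2-\varphi(p),$$
where
$$\varphi(p)=R^2\int_U(s(p)-z)_+\,dz+(\text{a linear function of }p).\tag{12}$$

The function $h$ is the conjugate of the closed $1$-strongly convex function $w\mapsto\frac12\|w\|^2+\min\{\varphi(p):w(p)=w\}$. So $h$ is convex with $1$-Lipschitz gradient, and $\nabla h(x)=w(p)$ for every maximizer $p$. Each atom $v$ will have an *anchor* $x_v$ at which the point mass on $v$ is a maximizer.

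Initially $U=[0,1]$, the linear function is zero, and the atoms have $s_j=j/B$ and $y_j=0$ for $j=0,\dots,B$. Their anchors are the points $a_{s_j}$, where
$$h(a_{s_j})=R^2s_j^2,\qquad\nabla h(a_{s_j})=Rs_je.\tag{13}$$
We write $\chi_v$ for the indicator function of $[0,s_v)$.

**Lemma 4.2.** For each of $T$ successive queries $x$, one can add an atom $v$ with anchor $x$, remove measure at most $2\eta$ from $U$, and preserve the form (12), all earlier anchors, and the values and gradients of $h$ at them. Moreover, there is a probability vector $p$ on the earlier atoms such that
$$y_v=\sum_up_uy_u+g_v,\qquad\chi_v=\sum_up_u\chi_u+\psi_v,\qquad\int_U\psi_v^2\le\frac{\|g_v\|^2}{\eta R^2}.\tag{14}$$
Here $U$ is the updated set, and $g_v$ is orthogonal to all earlier $g_u$.

**Proof.** Define
$$k_p(z)=\sum_up_u(s_u-z)_+-(s(p)-z)_+,\qquad\Gamma_W(p)=R^2\int_Wk_p(z)\,dz\quad(W\subset U).$$
The function $\Gamma_W$ is nonnegative and concave, and it vanishes at point masses. The sum $\varphi+\Gamma_W$ has the form (12), with $U\setminus W$ in place of $U$.

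*Choice of $W$ and $p$.* Let $\nu(z)=|U\cap[0,z]|$ and
$$W(\zeta)=\{z\in U:|\nu(z)-\nu(\zeta)|\le\eta\}.$$
Then $|W(\zeta)|\le2\eta$ and $|W(\zeta)\triangle W(\zeta')|\le2|\zeta-\zeta'|$. All maximizers of $J(\cdot,x)-\Gamma_{W(\zeta)}$ have the same $w(p)$, and hence the same $s(p)$. By compactness, this value is continuous in $\zeta$. So there are $\zeta\in[0,1]$ and a corresponding maximizer $p$ with $s(p)=\zeta$. Fix them and put $W=W(\zeta)$.

*The new atom.* Choose $g_v$ with $\|g_v\|^2=\Gamma_W(p)$, orthogonal to $e$, to the earlier $g_u$, and to all queries so far, including $x$. The dimension allows this. Set $w_v=w(p)+g_v$, so that $s_v=\zeta$.

Let $p'$ be a probability vector on the enlarged list, with mass $\theta$ on $v$. Let $\pi p'$ be obtained by redistributing that mass according to $p$, and define
$$\varphi^+(p')=(\varphi+\Gamma_W)(\pi p')-\theta\|g_v\|^2 .$$
Since $\pi$ is linear and $s(\pi p')=s(p')$, this has the form (12) with the set $U\setminus W$. For every $x'\perp g_v$,
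$$J^+(p',x')=J(\pi p',x')-\Gamma_W(\pi p')+(\theta-\tfrac12\theta^2)\|g_v\|^2.\tag{15}$$

Concavity and nonnegativity give $\Gamma_W(\pi p')\ge\theta\Gamma_W(p)=\theta\|g_v\|^2$. At an earlier anchor, (15) is therefore at most the old value of $h$, with equality at the old point mass. So the earlier anchors and answers are preserved. At $x'=x$, both $(J-\Gamma_W)(\pi p')$ and $\theta-\theta^2/2$ are maximized by the point mass on $v$. So $x$ is an anchor for $v$.

*The estimate.* Almost everywhere, $\psi_v=\chi_v-\sum_up_u\chi_u$ equals $k_p'$. It takes values in $[0,1]$ to the left of $\zeta$ and in $[-1,0]$ to the right. Also $k_p(0)=k_p(1)=0$.

Suppose $U\setminus W$ has points to the left of $\zeta$, and let $z_-$ be their supremum. The set $U\cap(z_-,\zeta]$ lies in $W$ and has measure at least $\eta$. As $k_p$ is nondecreasing on $[0,\zeta]$,
$$\int_{(U\setminus W)\cap[0,\zeta]}\psi_v^2\le k_p(z_-)\le\frac1\eta\int_{W\cap[0,\zeta]}k_p .$$
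If there are no such points, the left side is zero. The same argument applies to the right of $\zeta$, and adding the two bounds gives (14). ∎

The two recursions in (14) have the same coefficients. Small residuals therefore produce a cheap factorization of a triangular matrix of ones. We rule this out with the nuclear norm, as is done for private continual counting in [7].

**Lemma 4.3.** Let $m=2$, $\kappa\ge2$ and $1\le N\le K/24$. Suppose that, in every dimension, some deterministic method always finds $\epsilon$-stationary points for all of $\Lambda_N$ within $Q$ calls. Then, for an absolute constant $c>0$,
$$Q+N+1\ge cK\sum_{B<k\le N/12}\frac1k .$$

**Proof.** Take $T=Q+N+1$ and
$$F_s(x)=\tfrac12\big(h(x)-Rs\langle e,x\rangle\big)+\tfrac\mu2\|x\|^2-\mu\langle a_s,x\rangle .$$
This family is affine in $s$. By (13), $f_1=F_0$ and $f_2=F_1$ have minimizers $0$ and $Ke$, so Assumption 3.1 holds at every stage. Answer the method's queries by Lemma 4.2. Then submit its outputs for $s=i/N$, $0\le i\le N$, as further queries, creating atoms $v_0,\dots,v_N$. The final instance is consistent with all answers, so the outputs are correct for it. From now on $h$ and $U$ are final, and $|U|\ge\frac34$.

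*Location of the output atoms.* Put $h_s=h-Rs\langle e,\cdot\rangle$. Write $s$ as the mean of a distribution on two consecutive points $j/B$. Its variance $V$ is at most $1/(4B^2)$. Averaging the tangent planes given by (13) shows that $h_s\ge-R^2(s^2+V)$ everywhere. Convexity gives $h_s(a_s)\le-R^2(s^2-V)$. Hence, for all $x$,
$$\langle\nabla h_s(x),x-a_s\rangle\ge h_s(x)-h_s(a_s)\ge-R^2/(2B^2).$$
Since $\nabla F_s(x)=\frac12\nabla h_s(x)+\mu(x-a_s)$ and $\mu R^2\le B^2$, it follows that
$$\|\nabla F_s(x)\|^2\ge\tfrac14\|\nabla h_s(x)\|^2-\tfrac12 .$$
Each output thus has $\|\nabla h_s\|\le3$, which gives
$$\|y_{v_i}\|\le3,\qquad|s_{v_i}-i/N|\le3/R\le1/(4N).\tag{16}$$

*A factorization.* Unroll (14). There are coefficients $c_{iv}$, with $v$ ranging over the at most $T$ added atoms, such that
$$y_{v_i}=\sum_vc_{iv}g_v,\qquad\chi_{v_i}-\sum_vc_{iv}\psi_v\in\operatorname{span}\{\mathbf 1_{[0,j/B)}:1\le j\le B\}.$$
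Let $X,Y:\mathbb R^{N+1}\to L^2(U)$ have columns $\chi_{v_i}$ and $\sum_vc_{iv}\psi_v$, respectively. Then $X-Y$ has rank at most $B$. By (14), Cauchy–Schwarz, the orthogonality of the $g_v$ and (16), the nuclear norm of $Y$ satisfies
$$\|Y\|_*\le\sum_v\|\psi_v\|_{L^2(U)}\|c_{\cdot v}\|\le\frac{\sqrt T}{R\sqrt\eta}\Big(\sum_i\|y_{v_i}\|^2\Big)^{1/2}\le\frac{12\,T\sqrt N}{R}.\tag{17}$$

*Singular values.* By (16), the intervals $I_i=[s_{v_{i-1}},s_{v_i})$, $1\le i\le N$, are disjoint. Each has length at most $3/(2N)$, and their total length is at least $\frac12$. Thus $\sum_i|U\cap I_i|\ge\frac14$. It follows that $q\ge N/12$ indices $i_1<\dots<i_q$ satisfy $|U\cap I_i|\ge1/(8N)$.

The normalized indicators of the sets $U\cap I_{i_a}$ are orthonormal. The inner product of the $a$-th one with $\chi_{v_{i_b}}$ is $|U\cap I_{i_a}|^{1/2}\mathbf 1_{a\le b}$. The $q\times q$ matrix $(\mathbf 1_{a\le b})$ has the classical singular values
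$$\Big(2\sin\frac{(2k-1)\pi}{4q+2}\Big)^{-1}\ge\frac q{\pi k},\qquad1\le k\le q .$$
Consequently $\sigma_k(X)\ge q/(\pi k\sqrt{8N})$ for $k\le q$. Weyl's inequality gives $\sigma_{k-B}(Y)\ge\sigma_k(X)$ for $k>B$, so
$$\|Y\|_*\ge\frac{\sqrt N}{12\sqrt8\,\pi}\sum_{B<k\le N/12}\frac1k .$$
Comparison with (17) proves the lemma. ∎

**Theorem 4.1.** The estimates (1) hold for $2\le\kappa\le\infty$ and $K\ge K_0(m)$. Moreover, there is an absolute constant $N_0$ such that, for $m=2$, $\kappa\ge K^2$ and $N_0\le N\le K/24$, the complexity of treating the grid $\Lambda_N$ is $\Theta(K\log N)$.

**Proof.** The upper bounds are Theorem 3.1, and Lemma 4.1 settles $m\ge3$.

For $m=2$, apply Lemma 4.3 with $N=\lfloor K/24\rfloor$. Since $B\le2K/\min\{K,\sqrt\kappa\}$, it gives
$$\mathcal C_2\ge\tfrac c2K\log\min\{\kappa,K\}-\mathcal O(K).$$
This is the required bound when $\min\{\kappa,K\}$ exceeds a suitable absolute constant. Otherwise Lemma 4.1 gives it.

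Finally, if $\kappa\ge K^2$ then $B=1$, and Lemma 4.3 yields $Q\ge cK\log N-\mathcal O(K)$. ∎

**Remark 4.1.** The logarithmic lower bound concerns deterministic methods in a dimension proportional to the number of calls. Its instances have Lipschitz gradients but need not be twice differentiable. It does not conflict with the faster rates available under additional smoothness [2, 9].

## 5 Conclusion

We have determined, up to factors depending on the number of objectives, the deterministic first-order complexity of finding an entire Pareto front under the gradient criterion of [1]. Visiting the weights from coarse to fine removes the condition number completely for three or more objectives. For two objectives a factor $\log\min\{\kappa,K\}$ remains, and no deterministic method avoids it. We leave open whether randomization removes this factor, and whether the grid bound $\mathcal O(KN^{m-2})$ is sharp for $m\ge3$ and $1\ll N\ll K$.
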